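# Estimation in inverse problems without second-generation wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $Y_\varepsilon=Kf+\varepsilon\dot W$ and estimate $f$ in $\mathbb L_p$, $1\le p<\infty$. Kerkyacharian and Picard obtained adaptive rates on Besov balls $B^s_{\pi,r}$, up to logarithmic factors, when some localised system is compatible with the SVD basis $(e_k)$ of $K$. They left open whether such a system always exists. We show that it does not, and we study what can be achieved without it. Suppose only that the singular values are of order $k^{-\nu}$ and that $\sum_{k\le n}e_k^2\le Cn$ on a probability space. On balls defined by Littlewood–Paley blocks, with $s>(1/\pi-1/p)_+$, thresholding the values of the blocks gives the wavelet rates adaptively, with no logarithm in the dense zone. The one exception is the sparse zone with $\pi>2$, where a Nikolskii inequality is needed. On the larger balls defined by best approximation, with $1<\pi<\infty$ and $s>1/\min(\pi,2)$, a convex programme gives the wavelet rates with $(\pi,p)$ replaced by $(\min(\pi,2),\max(p,2))$. We construct one operator for which all these rates are minimax, logarithms included. Finally, on Littlewood–Paley balls with $\pi=p$, we find the order of the minimax risk and the cost of adaptation for every injective operator with an SVD basis in $\mathbb L_p$. Section 1 presents the model and earlier work, Sections 2 to 4 the procedures and their rates, and the appendices the proofs.

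**Mathematics Subject Classification.** Primary 62G05, 62G20, 62C20.

**Keywords.** Inverse problems, singular value decomposition, adaptive estimation, Christoffel function, approximation spaces.

## 1. Inverse models with an arbitrary SVD basis

Let $(\mathcal Y,\mu)$ be a probability space and $\mathbb H$ a closed subspace of the real space $\mathbb L_2(\mu)$. The operator $K$ maps an orthonormal basis $(e_k)_{k\ge1}$ of $\mathbb H$ to orthogonal vectors of norms $b_k>0$. Observing $Kf$ in Gaussian white noise amounts to observing

$$Y_k=b_k\langle f,e_k\rangle+\varepsilon\zeta_k,\qquad \zeta_k\ \text{i.i.d. } N(0,1).\tag{1}$$

We write $\mathcal R_p(\hat f,\mathcal F)=\sup_{f\in\mathcal F}(\mathbb E\|\hat f-f\|_p^p)^{1/p}$, and $\mathcal R_p(\mathcal F)$ for its infimum over all estimators. We also put

$$L=\log(1/\varepsilon),\quad t_\varepsilon=\varepsilon\sqrt L,\quad \gamma=\nu+\tfrac12,\quad \bar\pi=\min(\pi,2),\quad \bar p=\max(p,2),$$

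and $V_j=\operatorname{span}\{e_k:k<2^j\}$, so that $V_0=\{0\}$. All bounds are for $\varepsilon$ small enough. The constants $c,C$ do not depend on $\varepsilon$, on the level $j$, or on the choice of $f$ in the ball considered.

### 1.1. Localised systems

Theorem 2.1 of Kerkyacharian and Picard [14] starts from a standard wavelet basis with the localisation properties

$$\|\psi_{jk}\|_p\asymp2^{j(\frac12-\frac1p)},\qquad \Big\|\sum_ku_k\psi_{jk}\Big\|_p^p\le C\sum_k|u_k|^p\|\psi_{jk}\|_p^p,\tag{2}$$

tied to the operator by

$$\sum_i b_i^{-2}\langle\psi_{jk},e_i\rangle^2\le C2^{2j\nu},\qquad \gamma>0.\tag{3}$$

For $1<p<\infty$ and $s\ge1/\pi$, it bounds the risk of wavelet thresholding on $B^s_{\pi,r}(M)$ by

$$CL^{1-1/p}\,t_\varepsilon^{\vartheta},\qquad \vartheta=\min\Big\{\frac s{s+\gamma},\ \frac{s-1/\pi+1/p}{s+\gamma-1/\pi}\Big\},\tag{4}$$

provided that $r\le\pi$ when $s=\gamma(p/\pi-1)$. Theorem 4.2 of [14] is its counterpart for Jacobi polynomials and $\pi=p$, with needlets in place of wavelets.

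Section 2.2 of [14] asks whether a localised system satisfying (3) can be built on any SVD basis. If localisation includes the norm estimates in (2), the answer is no.

**Proposition 1.1.** *Let $\nu>0$ and $b_k=k^{-\nu}$. For a suitable ordering $(e_k)$ of the Walsh basis of $\mathbb L_2[0,1]$, no sequence $(\psi_j)$ satisfies (3) together with $\|\psi_j\|_2\ge c$ and $\|\psi_j\|_u\le C2^{j(1/2-1/u)}$ for some $1<u<2$.*

*Proof.* Put the Rademacher functions at the indices which are not powers of 2, and the other Walsh functions at the powers of 2. Khintchine's inequality gives $\|v\|_{u'}\le C\sqrt l\,\|v\|_2$ on $V_l$, where $u'$ is the conjugate exponent. By duality, the projection of $\psi_j$ on $V_{2j}$ has $\mathbb L_2$ norm at most $C\sqrt j\,2^{j(1/2-1/u)}$. By (3), the rest of $\psi_j$ has norm at most $C2^{-j\nu}$. Hence $\|\psi_j\|_2\to0$. □

### 1.2. A condition on the diagonal, and three examples

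Our main hypothesis is

$$\sum_{k\le n}e_k(x)^2\le Cn\quad(n\ge1),\qquad b_k\asymp k^{-\nu},\quad\nu\ge0.\tag{H}$$

It asks for no metric, no cubature formula and no decay of a kernel away from the diagonal. Its first part holds in the following cases.

1. The basis is uniformly bounded. This covers the trigonometric and Walsh systems in any order, hence the operator of Proposition 1.1.
2. The $e_k$ are the Dirichlet eigenfunctions of any bounded open set of $\mathbb R^d$. Comparison with the free heat kernel bounds the sum by $C\lambda_n^{d/2}$, and comparison with an inscribed cube bounds the eigenvalue $\lambda_n$ by $Cn^{2/d}$.
3. The $e_k$ are the orthonormal polynomials of any probability measure on $[-1,1]$ that dominates a positive multiple of the arcsine law. Indeed, the sum is the supremum of $v(x)^2/\|v\|_2^2$ over polynomials of degree less than $n$.

Under (H), $\|v\|_\infty\le C2^{j/2}\|v\|_2$ on $V_{j+1}$. Since $\|v\|_2^2\le\|v\|_\infty^{2-\bar\pi}\|v\|_{\bar\pi}^{\bar\pi}$, we get

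$$\|v\|_\infty\le C2^{j/\bar\pi}\|v\|_\pi,\qquad v\in V_{j+1}.\tag{5}$$

### 1.3. Earlier methods

For $p=\pi=2$ the shape of the $e_k$ plays no role, and sharp adaptive SVD procedures are known [5]. For other indices, the results closest to ours use localisation. This is the case of the wavelet-vaguelette decomposition [8], of wavelet deconvolution [9], and of needlet methods [12, 13], whose exponents in the Jacobi case were shown to be optimal by Willer [20]. The general frames of [6] require a doubling measure and Gaussian heat kernel bounds. Johnstone and Paul [10] obtained exact adaptive rates for $p=2$, assuming a wavelet-vaguelette decomposition. In the direct model, adaptation with no logarithm in the dense zone goes back to [11, 16].

Several of our tools are borrowed. Making a separate decision at each point is the idea of [16]. Our threshold is a false discovery rule as in [1], with $\mu$ in place of counting measure. Minimising a norm under a constraint on the residual, and then interpolating, is Nemirovski's method [18]; see [7] for inverse problems. The programme of Section 3 is akin to the dual forms of the Lasso and of SLOPE [2], and its analysis to the Lasso bounds for arbitrary dictionaries [17]. Bounds on $\sum e_k^2$ have long been used in the geometry of subspaces of $\mathbb L_p$ [3]. Section 4 uses Lepski's selection rule and his two-point argument [15].

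## 2. Thresholding without a localised basis

### 2.1. Littlewood–Paley decomposition

A *decomposition* is a sequence $(\Lambda_j)_{j\ge0}$ of bounded finite rank operators on $\mathbb H$ with $\sum_j\Lambda_jf=f$. We put $f_j=\Lambda_jf$ and

$$B^s_{\pi,r}(M)=\big\{f\in\mathbb H:\ \|(2^{js}\|f_j\|_\pi)_{j\ge0}\|_{\ell_r}\le M\big\}.$$

The projections on the levels of a wavelet basis are one example. Another is available for every operator. Take $\varphi$ smooth and nonincreasing, equal to 1 on $[0,\frac12]$ and to 0 on $[1,\infty)$, and set

$$\Lambda_je_k=\big(\varphi(k/2^{j+1})-\varphi(k/2^j)\big)e_k.\tag{6}$$

For the Fourier and Jacobi bases, (6) gives the Besov spaces used in [13, 14].

The unbiased estimate of $f_j$ is $Z_j=\sum_kb_k^{-1}Y_k\Lambda_je_k=f_j+\varepsilon\xi_j$, where $\xi_j$ is a centred Gaussian function. We shall use the variance condition

$$\mathbb E\,\xi_j(x)^2=\sum_kb_k^{-2}(\Lambda_je_k)(x)^2\le C2^{2j\gamma}.\tag{7}$$

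For low regularities we also use a Nikolskii inequality,

$$\|f_j\|_\infty\le C2^{jD}\|f_j\|_\pi.\tag{8}$$

Under (H), the decomposition (6) satisfies (7), and it satisfies (8) with $D=1/\bar\pi$.

### 2.2. The procedure and its rates

We threshold the values of the functions $Z_j$. With $T_\lambda(z)=\operatorname{sign}(z)(|z|-\lambda)_+$ and $\eta_j=\kappa\varepsilon2^{j\gamma}$, let

$$\hat f=\sum_{j\ge0}\hat f_j,\qquad \hat f_j(x)=T_{2\eta_j\sqrt{m_j}}\big(Z_j(x)\big).\tag{9}$$

We use either $m_j=j+1$ or the data-driven choice

$$m_j=\min\big\{m\in\{1,2,\dots\}:\ \mu(|Z_j|>2\eta_j\sqrt m)>2e^{-m}\big\},\tag{10}$$

with $\hat f_j=0$ if there is no such $m$. The proof will show that the series converges almost surely in $\mathbb L_1$. The rates in the dense, critical and sparse zones are

$$R_\varepsilon(\pi,p,D)=\begin{cases}\varepsilon^{s/(s+\gamma)}& \text{if } s>\gamma(p/\pi-1),\\[2pt] t_\varepsilon^{1-\pi/p}\,L^{(1-\pi/r)_+/p}&\text{if } s=\gamma(p/\pi-1),\\[2pt] t_\varepsilon^{\frac{s-D(1-\pi/p)}{s+\gamma-D}}&\text{if } s<\gamma(p/\pi-1).\end{cases}\tag{11}$$

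We call $R_\varepsilon(\pi,p,1/\pi)$ the wavelet rate. For $p=2$ it is the exact minimax rate found in [10].

**Theorem 2.1.** *Let $1\le p<\infty$, $\gamma>0$, $s>0$ and $1\le\pi,r\le\infty$. If $s\le\gamma(p/\pi-1)$, suppose that (8) holds and that $s>D(1-\pi/p)$. Let $\kappa$ be large enough, depending only on $p$, $\nu$ and the constants in (7) or (H).*

*(a) For any decomposition satisfying (7), the estimator (9) with $m_j=j+1$ has risk on $B^s_{\pi,r}(M)$ at most $Ct_\varepsilon^{s/(s+\gamma)}$ in the dense zone, and at most $CR_\varepsilon(\pi,p,D)$ in the other two zones.*

*(b) Under (H), with the decomposition (6) and the choice (10),*
$$\mathcal R_p\big(\hat f,B^s_{\pi,r}(M)\big)\le CR_\varepsilon(\pi,p,D).$$

*(c) Under (H), with the decomposition (6) and $\pi<\infty$,*
$$\mathcal R_p\big(B^s_{\pi,r}(M)\big)\ge c\,\varepsilon^{s/(s+\gamma)}.$$

**Remarks.**

1. Part (a) contains Theorem 2.1 of [14]. Standard wavelets satisfy $\sum_k|\psi_{jk}|\le C2^{j/2}$, so (3) implies (7), and (8) holds with $D=1/\pi$. The factor $L^{1-1/p}$ and the restriction on $r$ disappear. For wavelet deconvolution that factor is already absent from [9]; the point here is that (2) is not needed.
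2. By (b) and (c), one estimator is minimax up to constants in the whole dense zone ($\pi<\infty$), for every operator satisfying (H). It does not use $s,\pi,r$ or $M$.
3. For $\pi\le2$, (H) gives $D=1/\pi$. In the third example of Section 1.2 this value is available for all $\pi$, by applying (5) to a power of $v$. In general, for $\pi>2$, (H) only gives $D=1/2$. We show in Section 6.2 that the resulting sparse rate cannot be improved under (H) alone.
4. Outside the dense zone, (11) is not a lower bound for every basis. On the span of the Rademacher functions all $\mathbb L_u$ norms with $u<\infty$ are equivalent, and the dense rate holds everywhere. ◇

## 3. Balls defined by approximation

A more intrinsic scale is obtained from $E_j(f)_\pi=\inf_{v\in V_j}\|f-v\|_\pi$:

$$A^s_{\pi,r}(M)=\big\{f\in\mathbb H:\ \|(2^{js}E_j(f)_\pi)_{j\ge0}\|_{\ell_r}\le M\big\}.$$

For the decomposition (6) we have $E_j(f)_\pi\le\sum_{l\ge j}\|f_l\|_\pi$, so $B^s_{\pi,r}(M)\subset A^s_{\pi,r}(CM)$. The two scales agree when the $\Lambda_j$ are uniformly bounded on $\mathbb L_\pi$, which is what localisation provides. Without it, $E_j(f)_\pi$ does not control the $\mathbb L_\pi$ norms of the blocks, and we use another estimator.

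### 3.1. A minimal norm estimator

Let $W_j=V_{j+1}\ominus V_j$. In this section $\Lambda_j$ is the orthogonal projection on $W_j$, and $f_j,Z_j,\xi_j$ are defined accordingly. With $N(u)=\sup_{q\ge1}q^{-1/2}\|u\|_q$, let

$$\tilde f=\sum_{j\ge0}\tilde f_j,\qquad \tilde f_j=\operatorname{argmin}\big\{\|g\|_2:\ g\in W_j,\ N(Z_j-g)\le\eta_j\big\}.\tag{12}$$

Each $\tilde f_j$ is the unique solution of a finite-dimensional convex programme, which does not involve $s,\pi,r$ or $M$.

**Theorem 3.1.** *Assume (H). Let $1\le p<\infty$, $1<\pi\le\infty$, $1\le r\le\infty$ and $s>1/\bar\pi-1/\bar p$. For $\kappa$ large enough, depending only on $p$, $\nu$ and the constants in (H),*
$$\mathcal R_p\big(\tilde f,A^s_{\pi,r}(M)\big)\le CR_\varepsilon(\bar\pi,\bar p,1/\bar\pi).$$

### 3.2. A least favourable SVD basis

The passage from $(\pi,p)$ to $(\bar\pi,\bar p)$ cannot be avoided. To show this we build basis functions which are half a spike and half a flat function, and which are congruent to either kind modulo the spaces $V_l$.

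Take $\mathcal Y=[0,1]^2$ with Lebesgue measure. For $\omega=(i,j)$ with $i,j\ge1$, put $l(\omega)=4\lceil\log_2(2ij)\rceil$. Call $(\omega,l)$ *admissible* if $l(\omega)\le l\le j$. For each $l$ there are at most $2^{l/2-2}$ admissible pairs. Since $\sum_l2^{-l/2-2}<1$, we can attach to all admissible pairs disjoint intervals of respective lengths $2^{-l}$.

Let $\phi_{\omega,l}$ be the function of the first coordinate equal to $2^{l/2}$ and $-2^{l/2}$ on the two halves of its interval, and to 0 elsewhere. Let the $\chi_{\omega,l}$ be distinct Rademacher functions of the second coordinate, leaving infinitely many unused. All these functions are orthonormal. Put

$$\psi_\omega=(\phi_{\omega,j}+\chi_{\omega,j})/\sqrt2,\qquad d_\omega=\phi_{\omega,j}-\chi_{\omega,j}.$$

The *generators of rank $l\ge0$* are:

- $\phi_{\omega,l}+2^{(l-j)/2}d_\omega$ and $\chi_{\omega,l}+2^{(l-j)/2}d_\omega$, for $(\omega,l)$ admissible with $l<j$;
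- $\psi_\omega$, for $(\omega,l)$ admissible with $l=j$;
- new Rademacher functions of the second coordinate, bringing the total to $2^l$.

Order them by rank, and let $(e_k)$ be obtained by Gram–Schmidt orthonormalisation. On the closed span $\mathbb H$, define $K_\nu e_k=k^{-\nu}e_k$, with $\nu\ge0$.

**Proposition 3.2.** *The operator $K_\nu$ satisfies (H). The space $V_l$ is spanned by the generators of rank less than $l$, and $\psi_{(i,j)}$ is one of the $e_k$ with $2^j\le k<2^{j+1}$.*

*Proof.* Deleting the terms in $d_\omega$ turns the generators into an orthonormal system, which is orthogonal to every $d_\omega$. Hence $\|\sum a_vv\|_2^2\ge\sum a_v^2$, where $v$ runs over the generators. They are therefore independent, and by Cauchy–Schwarz

$$\sum_{k<2^l}e_k(x)^2=\sup_{g\in V_l}\frac{g(x)^2}{\|g\|_2^2}\le\sum_{\operatorname{rank}v<l}v(x)^2.$$

Disjointness gives $\sum_\omega\phi_{\omega,l}^2\le2^l$ and $\sum_\omega2^{-j}\phi_{\omega,j}^2\le1$. So the generators of rank $l$ contribute at most $C2^l$, which proves (H). Finally, $\psi_\omega$ is a unit vector orthogonal to all other generators, so Gram–Schmidt leaves it unchanged. □

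**Theorem 3.3.** *For the operator $K_\nu$, and for all $1\le p<\infty$, $1<\pi<\infty$, $1\le r\le\infty$ and $s>1/\bar\pi$,*
$$\mathcal R_p\big(A^s_{\pi,r}(M)\big)\asymp R_\varepsilon(\bar\pi,\bar p,1/\bar\pi).$$

**Remarks.**

1. In this range of parameters, the exponent $\vartheta$ of (4) is valid on $A^s_{\pi,r}(M)$ for all operators satisfying (H) if and only if $\pi\le2\le p$ or $s\ge\gamma(\bar p/\bar\pi-1)$. In every other case the exponent of Theorem 3.3 is strictly smaller.
2. The loss can occur even when $\pi=p$. For $\pi=p=4$ and $1/2<s<\gamma$, the minimax exponent of $K_\nu$ is $(s-1/4)/(s+\nu)$, instead of $s/(s+\gamma)$.
3. Theorem 3.1 does not cover $\pi=1$, and none of our results covers $p=\infty$. ◇

## 4. Arbitrary operators: the case $\pi=p$

We now drop (H), and $\mu$ may be any $\sigma$-finite measure. We use the decomposition (6), and we assume only that $e_k\in\mathbb L_p$ for all $k$. Put $S_0=w_0=0$ and, for $j\ge1$,

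$$S_j=\Big\|\Big(\sum_{k<2^j}b_k^{-2}e_k^2\Big)^{1/2}\Big\|_p,\qquad w_j=\sup\{\|v\|_p:\ v\in V_j,\ \|Kv\|\le1\}.$$

By Cauchy–Schwarz, $w_j\le S_j$. Define

$$\rho_\varepsilon=\inf_{j\ge0}(2^{-js}+\varepsilon S_j),\qquad \rho^*_\varepsilon=\inf_{j\ge0}(2^{-js}+\varepsilon S_j+t_\varepsilon w_j).$$

Let $F_j=\sum_{l<j}Z_l$ and $\delta_j=\kappa(\varepsilon S_j+t_\varepsilon w_j)$, with $\kappa^2\ge4p+2$. Let $J$ be the largest $j\le L^2$ with $\delta_j\le1$. Select the smallest $\hat\jmath\le J$ such that $\|F_l-F_{\hat\jmath}\|_p\le3\delta_l$ for all $\hat\jmath\le l\le J$.

**Theorem 4.1.** *Let $1\le p<\infty$, $s>0$, $1\le r\le\infty$ and $\mathcal F=B^s_{p,r}(M)$. If all $e_k$ belong to $\mathbb L_p$, then*
$$\mathcal R_p(\mathcal F)\asymp\rho_\varepsilon,\qquad \mathcal R_p(F_{\hat\jmath},\mathcal F)\le C\rho^*_\varepsilon.$$
*Moreover, if an estimator satisfies $\mathbb E\|\hat f\|_p\le\varepsilon^a\rho_\varepsilon^*$ at $f=0$, for some fixed $a>0$, then $\mathcal R_p(\hat f,\mathcal F)\ge c\rho^*_\varepsilon$.*

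**Remarks.**

1. The last assertion applies to any estimator whose rate on some other ball is better than $\rho^*_\varepsilon$ by a power of $\varepsilon$. In this sense $\rho_\varepsilon^*/\rho_\varepsilon$ is the cost of adaptation.
2. For Jacobi polynomials with $\alpha\ge\beta>-1/2$, the classical bound on the Christoffel function [19] reads
$$\sum_{k\le n}e_k(x)^2\le Cn(1-x+n^{-2})^{-\alpha-1/2}(1+x+n^{-2})^{-\beta-1/2}.$$
If $b_k\asymp k^{-\nu}$, $\nu>-1/2$ and $p\ne2+1/(\alpha+1/2)$, integration gives $S_j\le C2^{j\gamma_p}$ with $\gamma_p=\nu+\max\{\frac12,(\alpha+1)(1-\frac2p)\}$. Thus $\rho^*_\varepsilon\le Ct_\varepsilon^{s/(s+\gamma_p)}$. This is the bound of Theorem 4.2 of [14] without its factor $L^{1-1/p}$.
3. For the Hermite functions, Mehler's formula gives $\sum_{k\le n}e_k(x)^2\le C\sqrt n\,e^{-cx^2/n}$. If $b_k\asymp k^{-\nu}$ with $\nu\ge0$, this bound and Hölder's inequality give $S_j\asymp2^{j(\nu+1/4+1/(2p))}$. The minimax rate is then $\varepsilon^{s/(s+\nu+1/4+1/(2p))}$. ◇

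## 5. Appendix I: Proofs of the upper bounds

We use Gaussian concentration in the following form. If $F$ is a $w$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(F>\mathbb EF+wy)\le e^{-y^2/2}$.

### 5.1. Theorem 2.1 (a), (b) and Theorem 3.1

Since $\mu$ is a probability, we may suppose $\pi\le p$ in Theorem 2.1. In Theorem 3.1 we may suppose $1<\pi\le2\le p$, and we set $D=1/\pi$. Put

- $a_j=\|f_j\|_\pi$ and $u_0=\pi$ for Theorem 2.1;
- $a_j=E_j(f)_\pi$ and $u_0=2$ for Theorem 3.1.

Let $x_j=a_j+2^{-j(s+1)}$ in the critical zone, and $x_j=(M+1)2^{-js}$ otherwise. Thus $a_j\le x_j$. Let $\lambda_j=\eta_j\sqrt{\ell_j}$, where $\ell_j=j+1$ for Theorem 2.1 (a), and $\ell_j=1+\log_+(\eta_j/x_j)$ in the other two cases. We always have $\ell_j\le C(j+1)$.

We shall write the error as $\sum_jh_j$ plus a remainder whose contribution to the risk is at most $C\varepsilon$, which is negligible. The $h_j$ will satisfy, with deterministic constants,

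$$\|h_j\|_p\le C\lambda_j,\qquad \|h_j\|_u^u\le Cx_j^\pi\lambda_j^{u-\pi}\quad(u_0\le u\le2p),\tag{13}$$

and, outside the dense zone,

$$\|h_j\|_p\le Cx_j2^{jD(1-\pi/p)}.\tag{14}$$

**Fixed thresholds.** Let $z_j$ be $\varepsilon\xi_j$ clipped at $\pm2\lambda_j$, and let $h_j=T_{2\lambda_j}(f_j+z_j)-f_j$. Then $|h_j|\le\min(|f_j|,4\lambda_j)$. This gives (13), and with (8) it gives (14).

The remainder at level $j$ is at most $(\varepsilon|\xi_j|-2\lambda_j)_+$ in modulus. By (7), its $p$-th moment at each point is at most $C\eta_j^pe^{-c\kappa^2(j+1)}$. For $\kappa$ large, the remainders therefore contribute at most $C\varepsilon$.

**The noise under (H).** The next argument applies to both decompositions, (6) and that of Section 3.1. Let $\sigma^2$ be the right side of (7), and put $X=\int\exp(\xi_j^2/4\sigma^2)\,d\mu$. Then $X\ge1$ and $\mathbb EX\le\sqrt2$. From $y^q\le q^{q/2}e^{y^2/4}$ we get $N(\xi_j)\le\sigma X$. Hence $\mathbb EN(\xi_j)\le C2^{j\gamma}$.

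For $v\in V_{j+1}$ and $q\ge2$, (H) gives $\|v\|_q\le C2^{j(1/2-1/q)}\|v\|_2$. As $q^{-1/2}2^{-j/q}\le C(j+1)^{-1/2}$, it follows that

$$N(v)\le C2^{j/2}(j+1)^{-1/2}\|v\|_2.$$

So $N(\xi_j)$ is a Lipschitz function of $(\zeta_k)$, with constant $C2^{j\gamma}(j+1)^{-1/2}$. For $\kappa$ large, the event $\Omega_j=\{N(\varepsilon\xi_j)\le\eta_j/e\}$ thus satisfies

$$\mathbb P(\Omega_j^c)\le e^{-c\kappa^2(j+1)}.$$

On $\Omega_j$, Markov's inequality with exponent $y$ gives

$$\mu(\varepsilon|\xi_j|>\eta_j\sqrt y)\le e^{-y},\qquad y\ge1.\tag{15}$$

Let $g_j$ denote either $\hat f_j$ with the choice (10), or $\tilde f_j$. We always have $N(Z_j-g_j)\le C\eta_j$. For (12) this is the constraint. For (10), note that $|Z_j-g_j|=\min(|Z_j|,2\eta_j\sqrt{m_j})$. By minimality of $m_j$, this function exceeds $2\eta_j\sqrt m$ on a set of measure at most $2e^{-m}$, for every integer $m\ge1$, and the bound follows by integration.

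By Cauchy–Schwarz, for $\kappa$ large,

$$\big(\mathbb E\|g_j-f_j\|_p^p\,1_{\Omega_j^c}\big)^{1/p}\le C\eta_j\,\mathbb P(\Omega_j^c)^{1/2p}\le C\varepsilon2^{-j}.$$

These terms form the remainder. We set $h_j=(g_j-f_j)1_{\Omega_j}$, so that $N(h_j)\le C\eta_j$.

We now prove for both estimators that, for $u_0\le u\le2p$ and all $q\le\infty$ larger than a constant,

$$\|h_j\|_u\le Cx_j^\theta\|h_j\|_q^{1-\theta},\qquad \frac1u=\frac\theta\pi+\frac{1-\theta}q,\tag{16}$$

with $C$ independent of $q$.

**Data-driven thresholds.** Work on $\Omega_j$, and suppose that $m=m_j$ is finite. By (10) and (15), $\mu(|f_j|>\eta_j\sqrt m)>e^{-m}$. Hence $\eta_j^ue^{-m}\le\|f_j\|_u^u$ for every $1\le u<\infty$. Also,

$$|\hat f_j|\le|f_j|+(\varepsilon|\xi_j|-\eta_j\sqrt m)_+.$$

By (15), the last term exceeds $\eta_jy$ on a set of measure at most $e^{-m-y^2}$. The integral of its $u$-th power is therefore at most $C_u\eta_j^ue^{-m}$. We conclude that

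$$\|h_j\|_u\le C_u\|f_j\|_u,\qquad 1\le u<\infty,$$

and this is also true when $\hat f_j=0$. The case $u=\pi$ and Hölder's inequality give (16). The case $u=p$ and (8) give (14).

**Minimal norm.** On $\Omega_j$, the block $f_j$ is feasible in (12). Since $\tilde f_j$ is the projection of 0 on the feasible set, $\langle\tilde f_j,h_j\rangle\le0$. Since $h_j\in W_j$, for every $v\in V_j$ we have

$$\|h_j\|_2^2\le-\langle f_j,h_j\rangle=-\langle f-v,h_j\rangle.$$

Therefore $\|h_j\|_2^2\le x_j\|h_j\|_{\pi'}$, where the conjugate exponent satisfies $2\le\pi'<\infty$. For $q>\pi'$, Hölder's inequality gives

$$\|h_j\|_{\pi'}\le\|h_j\|_2^{1-a}\|h_j\|_q^a,\qquad a=\frac{1/\pi-1/2}{1/2-1/q}.$$

So $\|h_j\|_2^{1+a}\le x_j\|h_j\|_q^a$, which is (16) for $u=2$. Interpolating between 2 and $q$ gives the other values of $u$.

Taking $q=\infty$ and using (H), we get $\|h_j\|_\infty\le C2^{j/2}x_j^{\pi/2}\|h_j\|_\infty^{1-\pi/2}$, that is, $\|h_j\|_\infty\le C2^{j/\pi}x_j$. Then (16) with $u=p$ and $q=\infty$ gives (14).

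**From (16) to (13).** Take $q=q_0\ell_j$, with $q_0$ a large constant. Then $\|h_j\|_q\le C\lambda_j$ and $0\le\pi/u-\theta\le2\pi/q$. Since $\lambda_j/x_j\le\sqrt{\ell_j}\,e^{\ell_j}$, the factor $(\lambda_j/x_j)^{\pi/u-\theta}$ is bounded. So we may replace $\theta$ by $\pi/u$, and (13) follows.

**Summation in the dense zone.** Put $\tau=t_\varepsilon$ for Theorem 2.1 (a), and $\tau=\varepsilon$ otherwise. Define the real number $j_0$ by $\tau2^{j_0(s+\gamma)}=1$. In all cases,

$$\lambda_j\le C\tau2^{j\gamma}\big(1+(j-j_0)_+\big)^{1/2}.$$

By the first part of (13), the levels $j\le j_0$ contribute at most $C\tau^{s/(s+\gamma)}$. For $j>j_0$, the second part gives

$$\|h_j\|_p\le C\tau^{s/(s+\gamma)}(1+j-j_0)^{1/2}\,2^{-(j-j_0)[s\pi/p-\gamma(1-\pi/p)]}.$$

The bracket is positive in the dense zone, so the sum is of the same order.

**Summation in the other zones.** Here $D(1-\pi/p)<s\le(s+\gamma)(1-\pi/p)$, so $s+\gamma>D$. Define $j_1\asymp L$ by $t_\varepsilon2^{j_1(s+\gamma-D)}=1$. By (14),

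$$\sum_{j>j_1}\|h_j\|_p\le C2^{-j_1(s-D(1-\pi/p))}\le CR_\varepsilon(\pi,p,D).$$

For $j\le j_1$, (13) holds with $\bar\lambda_j=t_\varepsilon2^{j\gamma}$ in place of $\lambda_j$. In the sparse zone, the bounds $x_j^{\pi/p}\bar\lambda_j^{1-\pi/p}$ increase geometrically. At $j_1$ they are of order $2^{-j_1(s-D(1-\pi/p))}$, which settles this case.

In the critical zone, we claim that

$$\Big\|\sum_{j\le j_1}h_j\Big\|_p^p\le C\sum_{j\le j_1}x_j^\pi\bar\lambda_j^{p-\pi}.\tag{17}$$

For Theorem 3.1 with $p=2$, this follows from (13) by orthogonality. In all other cases $u_0<p$, and we use a pointwise argument familiar from Gagliardo–Nirenberg inequalities [4]. Define the function $S\ge0$ by

$$S^p=\sum_{j\le j_1}\big(|h_j|^{u_0}\bar\lambda_j^{p-u_0}+|h_j|^{2p}\bar\lambda_j^{-p}\big).$$

Then $|h_j|\le S\min\{(S/\bar\lambda_j)^{p/u_0-1},(\bar\lambda_j/S)^{1/2}\}$ wherever $S>0$. As $(\bar\lambda_j)$ is geometric, $\sum_{j\le j_1}|h_j|\le CS$. Integrating $S^p$ with (13) proves (17).

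The right side of (17) equals $Ct_\varepsilon^{p-\pi}\sum_{j\le j_1}(2^{js}x_j)^\pi$. The sequence $(2^{js}x_j)$ is bounded in $\ell_r$, so this is at most $Ct_\varepsilon^{p-\pi}L^{(1-\pi/r)_+}$. □

### 5.2. Theorem 4.1

On $\mathcal F$ we have $\sum_{l\ge j}\|f_l\|_p\le C_12^{-js}$. The noise in $F_j$ is $\varepsilon G_j$, where $G_j=\sum_k\varphi(k/2^j)b_k^{-1}\zeta_ke_k$. By Fubini's theorem, $(\mathbb E\|G_j\|_p^p)^{1/p}\le\sqrt p\,S_j$. Optimising over $j$ gives $\mathcal R_p(\mathcal F)\le C\rho_\varepsilon$.

The norm $\|G_j\|_p$ is $w_j$-Lipschitz in $(\zeta_k)$. So the event $\Omega=\{\varepsilon\|G_j\|_p\le\delta_j\text{ for all }j\le J\}$ fails with probability at most $L^2\varepsilon^{2p+1}$. We always have

$$\|F_{\hat\jmath}-f\|_p\le3+C_1+\varepsilon\|G_J\|_p,$$

and the right side has bounded moments because $\delta_J\le1$. Thus $\Omega^c$ contributes at most $C\varepsilon$ to the risk. This is at most $C\rho^*_\varepsilon$, since $\rho_\varepsilon^*\ge\min(1,\varepsilon S_1)$.

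Let $j_*$ be the largest $j\le J$ with $\delta_j\le C_12^{-(j-1)s}$. For $j_*<l\le J$ we have $\delta_l>C_12^{-j_*s}$, so $\|F_l-F_{j_*}\|_p\le3\delta_l$ on $\Omega$. Hence, on $\Omega$, $\hat\jmath\le j_*$ and

$$\|F_{\hat\jmath}-f\|_p\le4\delta_{j_*}+C_12^{-j_*s}\le C2^{-j_*s}.$$

If $j_*=\lfloor L^2\rfloor$, this is at most $C\varepsilon$. Otherwise $\delta_{j_*+1}\ge\min(1,C_1)2^{-j_*s}$. Then $2^{-js}+\delta_j\ge c2^{-j_*s}$ for every $j$, and so $2^{-j_*s}\le C\rho^*_\varepsilon$. □

## 6. Appendix II: Proofs of the lower bounds

### 6.1. Theorems 2.1 (c) and 4.1

**Lemma 6.1.** *Consider the decomposition (6), with $\pi,p<\infty$. Let $0\le\tau_k\le\varepsilon/b_k$ for $k<2^j$, and put $\sigma=(\sum_k\tau_k^2e_k^2)^{1/2}$. If $\sigma\in\mathbb L_p$ and $\|\sigma\|_\pi\le C2^{-js}$, then $\mathcal R_p(B^s_{\pi,r}(M))\ge c\|\sigma\|_p$.*

*Proof.* Take as prior the law of $G=a\sum_k\tau_k\zeta_k'e_k$, where $0<a\le1$ and the $\zeta'_k$ are independent standard Gaussians. By Fubini's theorem and Minkowski's inequality, the mean and the root mean square of $\|G\|_p^p$ are both of order $a^p\|\sigma\|_p^p$. The Paley–Zygmund inequality gives

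$$\mathbb P(\|G\|_p\ge c_0a\|\sigma\|_p)\ge4c_0$$

for some $c_0=c_0(p)>0$.

The posterior variances are at least half of the prior ones. So, given the data, $G$ is distributed as $G'/\sqrt2$ plus an independent term, where $G'$ has the prior law. For every function $z$, one of the two norms $\|z\pm G'/\sqrt2\|_p$ is at least $\|G'\|_p/\sqrt2$. By symmetry of $G'$, every estimator has error at least $c_0a\|\sigma\|_p/\sqrt2$ with probability at least $2c_0$.

Finally, $\Lambda_lG=0$ for $l>j$, and $\mathbb E\sum_{l\le j}2^{ls}\|\Lambda_lG\|_\pi\le Ca2^{js}\|\sigma\|_\pi\le Ca$. For a small constant $a$, the prior puts mass at most $c_0$ outside the ball, and the lemma follows. □

For Theorem 2.1 (c), choose $j$ with $\varepsilon2^{j(s+\gamma)}\asymp1$. Take $\tau_k=c\varepsilon2^{j\nu}$ for $2^{j-1}\le k<2^j$, and $\tau_k=0$ otherwise. By (H), $\|\sigma\|_\infty\asymp\|\sigma\|_2\asymp2^{-js}$. Hence $\|\sigma\|_p\ge\|\sigma\|_2^2/\|\sigma\|_\infty\ge c2^{-js}$, and the lemma gives the result.

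For Theorem 4.1, let $j'$ be the first $j$ with $\varepsilon S_j\ge2^{-js}$, and $j''$ the first $j$ with $t_\varepsilon w_j\ge2^{-js}$. Both are at least 1, and

$$\rho_\varepsilon\le C2^{-j's},\qquad\rho^*_\varepsilon\le C2^{-\min(j',j'')s}.$$

The lemma with $\tau_k=2^{-j's}/(S_{j'}b_k)$, $k<2^{j'}$, gives $\mathcal R_p(\mathcal F)\ge c2^{-j's}$. This proves the minimax lower bound, and also the last assertion when $j'\le j''$.

Suppose now that $j=j''<j'$. Choose $v\in V_j$ with $\|Kv\|=1$ and $\|v\|_p=w_j$, and put $f=c_12^{-js}v/w_j$. Then $\|Kf\|\le c_1t_\varepsilon$ and $\|f\|_p=c_12^{-js}$. Moreover,

$$\|\Lambda_lf\|_p\le w_j\|K\Lambda_lf\|\le c_12^{-js},$$

and $\Lambda_lf=0$ for $l>j$. So $f\in\mathcal F$ for $c_1$ small.

The event $U=\{\|\hat f\|_p\ge\|f\|_p/2\}$ has $\mathbb P_0(U)\le C\varepsilon^a$. Cauchy–Schwarz applied to the likelihood ratio gives

$$\mathbb P_f(U)\le\mathbb P_0(U)^{1/2}e^{\|Kf\|^2/2\varepsilon^2}\le C\varepsilon^{(a-c_1^2)/2}.$$

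This tends to 0 if $c_1^2<a$. The risk at $f$ is then at least $\|f\|_p/4\ge c\rho^*_\varepsilon$. □

### 6.2. Theorem 3.3

The upper bound is Theorem 3.1. In the dense zone, the lower bound follows from Theorem 2.1 (c) and the inclusion of the balls. Suppose then that $s\le\gamma(\bar p/\bar\pi-1)$, and put

$$\beta=s+\gamma-1/\bar\pi,\qquad\delta=(s-1/\bar\pi)/2,\qquad c_0=\delta/s.$$

We only use indices $\omega=(i,j)$ with $l(\omega)\le c_0j$. For some $c_1>0$ and all large $j$, there are at least $2^{2c_1j}$ of them at level $j$. Consider finite sums $f=\sum_jP_j$, where $P_j=\sum_i\theta_{ij}\psi_{(i,j)}$, and write $\theta_j=(\theta_{ij})_i$.

**Regularity.** For $l>j$ we have $E_l(P_j)_\pi=0$. For $c_0j<l\le j$, the generators of rank $l-1$ give, modulo $V_l$,

$$\sqrt2\,\psi_\omega\equiv2\phi_{\omega,j}+2^{(j-l+1)/2}\phi_{\omega,l-1}\equiv2\chi_{\omega,j}-2^{(j-l+1)/2}\chi_{\omega,l-1}.$$

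If $\pi\le2$, we use the first expression and the disjointness of the supports. If $\pi>2$, we use the second and Khintchine's inequality. In both cases,

$$E_l(P_j)_\pi\le C2^{j/2-l/\bar\pi}\|\theta_j\|_{\ell_{\bar\pi}}.$$

For $l\le c_0j$, we use $E_l(P_j)_\pi\le\|P_j\|_\pi\le C2^{j/2}\|\theta_j\|_{\ell_{\bar\pi}}$ and $2^{ls}\le2^{\delta j}$. Thus, for all $l\le j$,

$$2^{ls}E_l(P_j)_\pi\le C2^{-\delta(j-l)}\,2^{j(\beta-\nu)}\|\theta_j\|_{\ell_{\bar\pi}}.$$

Young's inequality for sequences gives

$$\big\|(2^{ls}E_l(f)_\pi)_l\big\|_{\ell_r}\le C\big\|(2^{j(\beta-\nu)}\|\theta_j\|_{\ell_{\bar\pi}})_j\big\|_{\ell_r}.\tag{18}$$

**Loss.** If $p\ge2$, integrate out the second coordinate. This leaves the spikes, whose supports are disjoint. If $p<2$, integrate out the first coordinate and use Khintchine's inequality. Both operations contract $\mathbb L_p$, so

$$\|f\|_p\ge c\Big(\sum_j2^{j(\bar p/2-1)}\|\theta_j\|_{\ell_{\bar p}}^{\bar p}\Big)^{1/\bar p}.\tag{19}$$

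**The prior.** At finitely many levels $j\ge cL$, choose $n_j\le2^{c_1j}$ disjoint groups of $\lfloor2^{c_1j}\rfloor$ indices each. In each group, independently and uniformly, select one index and give it the coefficient $at_\varepsilon2^{j\nu}$. All other coefficients are zero. By (18), for a small constant $a$ all these functions lie in $A^s_{\pi,r}(M)$, provided that

$$\big\|(t_\varepsilon2^{j\beta}n_j^{1/\bar\pi})_j\big\|_{\ell_r}\le C.\tag{20}$$

By Proposition 3.2, the groups correspond to disjoint sets of coordinates in (1). Within a group of size $Q$, each alternative has Kullback divergence at most $a^2L/2$ from pure noise, while $\log Q\ge cL$. By Fano's inequality, any rule misidentifies the selected index with probability at least

$$1-\frac{a^2L/2+\log2}{\log Q}\ge\frac12,$$

if $a$ is small.

Replace a given estimator by a nearest point, in $\mathbb L_p$, of the support of the prior. This at most doubles its error. Let $X$ be the sum of the weights $t_\varepsilon^{\bar p}2^{j(\gamma\bar p-1)}$ over the misidentified groups, and $X_0$ the same sum over all groups. By (19), the error is at least $cX^{1/\bar p}$. Since $X\le X_0$ and $\mathbb EX\ge X_0/2$, we have $\mathbb EX^{1/\bar p}\ge X_0^{1/\bar p}/2$. Therefore

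$$\mathcal R_p\big(A^s_{\pi,r}(M)\big)\ge c\Big(\sum_jn_j\,t_\varepsilon^{\bar p}\,2^{j(\gamma\bar p-1)}\Big)^{1/\bar p}.\tag{21}$$

**Choice of the groups.** Take a single group, at a level with $t_\varepsilon2^{j\beta}\asymp1$. Then (20) holds, and (21) gives $ct_\varepsilon^{(s-1/\bar\pi+1/\bar p)/\beta}$. This is the announced rate in the sparse zone, and in the critical zone when $r\le\bar\pi$.

In the critical zone with $r>\bar\pi$, define $j_2\asymp L$ by $t_\varepsilon2^{j_2\beta}=L^{-1/r}$. Take

$$n_j=\lceil2^{(j_2-j)\bar\pi\beta}\rceil,\qquad (1-c_2)j_2\le j\le j_2,$$

with $c_2>0$ so small that $n_j\le2^{c_1j}$. There are of order $L$ such levels, and each term in (20) is of order $L^{-1/r}$, so (20) holds. Since $\gamma\bar p-1=\bar\pi\beta$, each term in (21) is of order $t_\varepsilon^{\bar p-\bar\pi}L^{-\bar\pi/r}$. The lower bound is $ct_\varepsilon^{1-\bar\pi/\bar p}L^{(1-\bar\pi/r)/\bar p}$, as required. □

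**Proof of Remark 3 after Theorem 2.1.** Let $2<\pi<p$. For $2^j\le k<2^{j+1}$, let $e_k$ be the normalised sum of two functions on $[0,1]^2$. One is the $k$-th Rademacher function of the second coordinate. The other is a function of the first coordinate, equal to $\pm2^{j/2}$ on the two halves of an interval of length $c2^{-j\pi/2}$ and to 0 elsewhere. As $\pi>2$, all these intervals can be taken disjoint.

The $e_k$ are orthonormal, and (H) holds with $b_k=k^{-\nu}$. We have $\|e_k\|_\pi\le C$, and $\|e_k-e_{k'}\|_p\ge c2^{j(1-\pi/p)/2}$ for distinct indices of level $j$. Choose $j$ with $t_\varepsilon2^{j(s+\nu)}\asymp1$. For $a$ small, the $2^j$ functions $at_\varepsilon2^{j\nu}e_k$ of this level lie in $B^s_{\pi,r}(M)$. Fano's inequality, used as above, gives

$$\mathcal R_p\big(B^s_{\pi,r}(M)\big)\ge c\,t_\varepsilon^{(s-(1-\pi/p)/2)/(s+\nu)},$$

which is the sparse rate in (11) with $D=1/2$. □

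## References

[1] F. Abramovich, Y. Benjamini, D. L. Donoho, and I. M. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.*, 34:584–653, 2006.

[2] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. J. Candès. SLOPE: adaptive variable selection via convex optimization. *Ann. Appl. Stat.*, 9:1103–1140, 2015.

[3] J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 162:73–141, 1989.

[4] H. Brezis and P. Mironescu. Gagliardo–Nirenberg, composition and products in fractional Sobolev spaces. *J. Evol. Equ.*, 1:387–404, 2001.

[5] L. Cavalier and A. Tsybakov. Sharp adaptation for inverse problems with random noise. *Probab. Theory Related Fields*, 123:323–354, 2002.

[6] T. Coulhon, G. Kerkyacharian, and P. Petrushev. Heat kernel generated frames in the setting of Dirichlet spaces. *J. Fourier Anal. Appl.*, 18:995–1066, 2012.

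[7] M. del Álamo and A. Munk. Total variation multiscale estimators for linear inverse problems. arXiv:1905.08515, 2019.

[8] D. L. Donoho. Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition. *Appl. Comput. Harmon. Anal.*, 2:101–126, 1995.

[9] I. M. Johnstone, G. Kerkyacharian, D. Picard, and M. Raimondo. Wavelet deconvolution in a periodic setting. *J. R. Stat. Soc. Ser. B*, 66:547–573, 2004.

[10] I. M. Johnstone and D. Paul. Adaptation in some linear inverse problems. arXiv:1310.7149, 2013.

[11] A. Juditsky. Wavelet estimators: adapting to unknown smoothness. *Math. Methods Statist.*, 6:1–25, 1997.

[12] G. Kerkyacharian, E. Le Pennec, and D. Picard. Radon needlet thresholding. *Bernoulli*, 18:391–433, 2012.

[13] G. Kerkyacharian, P. Petrushev, D. Picard, and T. Willer. Needlet algorithms for estimation in inverse problems. *Electron. J. Stat.*, 1:30–76, 2007.

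[14] G. Kerkyacharian and D. Picard. Estimation in inverse problems and second-generation wavelets. In *Proceedings of the International Congress of Mathematicians*, Madrid, 2006.

[15] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35:454–466, 1990.

[16] O. V. Lepski, E. Mammen, and V. G. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.*, 25:929–947, 1997.

[17] P. Massart and C. Meynet. The Lasso as an $\ell_1$-ball model selection procedure. *Electron. J. Stat.*, 5:669–687, 2011.

[18] A. Nemirovski. Topics in non-parametric statistics. In *Lecture Notes in Math.* 1738. Springer, 2000.

[19] P. Nevai. Orthogonal polynomials. *Mem. Amer. Math. Soc.*, 18(213), 1979.

[20] T. Willer. Optimal bounds for inverse problems with Jacobi-type eigenfunctions. *Statist. Sinica*, 19:785–800, 2009.
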